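\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{\it Remark}
\newcommand{\qed}{\hfill $\square$\medskip}
\newcommand{\G}{\mathcal{G}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Limits of identifiability for mixtures of\\ sine-skewed circular distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Miyata, Shiohama and Abe gave conditions under which a sine-skewed circular family is identifiable, and asked about finite mixtures. We show that their conditions do not suffice for two components, and that an added sign condition makes them suffice for all finite mixtures. We then ask what can be recovered when the components share a known base density and their number is unrestricted. Let the base have positive cosine moments $\alpha_p$. If $\alpha_p/\alpha_{p-1}$ is eventually monotone, then every finite mixture is determined among all mixtures if and only if $\sum_p\alpha_p^{1/p}/p=\infty$. The von Mises base fails this test. If $\alpha_p/\alpha_{p-1}=\rho+\rho_1/p+O(p^{-2})$ with $0<\rho<1$, and the skewness ranges over $[-1,1]$, then an $L^1$ error $\epsilon$ in the density determines a fixed finite mixing distribution up to order $\{\log(1/\epsilon)\}^{-s}$, where $s=(4/\pi)\arctan\rho$. For each such base this order is attained at some finite mixtures, and for the wrapped Cauchy base it is attained at a single symmetric component. At these mixtures the optimal diameter of honest confidence sets has order $(\log n)^{-s}$. In two cylindrical models with known common shape parameters, the error is only $O(\epsilon^{1/2})$.
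\end{abstract}

\section{Introduction}
Identifiability of a mixture model is what allows fitted components to be read as subpopulations. The classical theory of Teicher (1963) and Yakowitz and Spragins (1968) compares one finite mixture with another. If the number of components is unknown, more is needed, because a mixture with many components may come arbitrarily close to the true density while its components stay far from the true ones.

For symmetric circular components, identifiability of finite mixtures was studied by Kent (1983) and Holzmann et al.\ (2004). A standard asymmetric model is the sine-skewed distribution of Umbach and Jammalamadaka (2009) and Abe and Pewsey (2011), which has cylindrical versions due to Abe and Ley (2017) and Imoto et al.\ (2019). Miyata et al.\ (2019) proved that a sine-skewed family is identifiable under three conditions on the cosine moments of its base. They treated the von Mises and wrapped Cauchy bases and the two cylindrical models, and asked whether their approach extends to finite mixtures.

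Miyata et al.\ (2020) dealt with sine-skewed wrapped Cauchy mixtures of known order. Later work on sine-skewing includes other skewing functions (Miyata et al., 2024) and singular Fisher information (Schutte et al., 2026), both for one component. For mixtures of bounded order, polynomial rates were obtained by Heinrich and Kahn (2018) and, with skew-normal components, by Ho and Nguyen (2019). Logarithmic rates are familiar when the true mixing distribution may be continuous (Nguyen, 2013). For symmetric circular components with a known base they do not occur at a finite truth, where positivity of the weights gives a polynomial bound against competitors of every order. This is the principle behind super-resolution of positive sources (Morgenshtern and Cand\`es, 2016). We know of no corresponding result for sine-skewed components.

In this paper we show that sine-skewing breaks this principle, and we determine by how much. The moments of a mixture reveal only a complex combination of the weights and the skewness parameters, so positivity is replaced by a sector constraint. The opening of the sector at frequency $p$ is governed by the sequence that appears in the conditions of Miyata et al.\ (2019). If the sector opens quickly to a half-plane, a finite mixture can equal a continuous one. For bases with monotone moment ratios, the threshold is a condition of Carleman type. If the opening converges regularly to an angle below $\pi$, recovery is possible, but at worst it has a logarithmic rate whose exponent is determined by that angle.

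Section~\ref{main} states the general results. Sections~\ref{circ} and~\ref{cyl} apply them to circular and cylindrical models, and Section~\ref{concl} lists what remains open. Proofs are in Appendix~\ref{proofs}, and moment calculations are in Appendix~\ref{moments}.

\section{Main results}\label{main}
Let $f_0$ be a continuous circular density, symmetric about $0$, whose cosine moments $\alpha_p=\int\cos(p\theta)f_0(\theta)\,d\theta$ are all nonzero. The sine-skewed density is
\[
f(\theta|\mu,\lambda)=f_0(\theta-\mu)\{1+\lambda\sin(\theta-\mu)\},\qquad |\lambda|\le1 .
\]
Its trigonometric moments are
\begin{equation}\label{mom}
E(e^{ip\Theta})=\alpha_pe^{ip\mu}(1+i\lambda q_p),\qquad
q_p=\frac{\alpha_{p-1}-\alpha_{p+1}}{2\alpha_p}\qquad(p\ge1).
\end{equation}
When the base depends on a parameter $\psi$, Theorem 2 of Miyata et al.\ (2019) states that $(\mu,\psi,\lambda)$ is identifiable under the following conditions.
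\begin{itemize}
\item[(i)] $\alpha_1(\psi)\ne0$ for each $\psi$.
\item[(ii)] $\inf_p|q_p(\psi)|>0$ for each $\psi$.
\item[(iii)] There is $\nu\ge0$ such that $q_p(\psi)=O(p^\nu)$ for each $\psi$ and, for $\psi\ne\psi'$, either $\alpha_p(\psi)/\alpha_p(\psi')$ or its reciprocal is $o(p^{-\nu})$.
\end{itemize}
The density is affine in $\lambda$, so components with the same $(\mu,\psi)$ merge into one. We therefore write finite mixtures with positive weights and distinct pairs $(\mu_j,\psi_j)$. They are \emph{identifiable} if the density determines this representation up to order.

\begin{proposition}\label{finite}
(a) Assume (i)--(iii), and that for each $\psi$ the numbers $q_p(\psi)$ have one sign for all large $p$. Then finite mixtures are identifiable.

(b) The sign condition cannot be omitted. The moments $\alpha_p=\rho^p\operatorname{sign}\cos(\pi p/3)$, $0<\rho\le1/7$, define positive, analytic, unimodal bases satisfying (i)--(iii) with $\nu=0$. For each of them, with $\ell=2\rho/\{\sqrt3(1+\rho^2)\}$,
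\[
f(\theta|0,-\ell)+f(\theta|\tfrac{2\pi}3,\ell)=f(\theta|\tfrac{2\pi}3,-\ell)+f(\theta|\tfrac{4\pi}3,\ell).
\]
\end{proposition}

From now on all components have the same known base, and $|\lambda|\le L$ for a fixed $L\in(0,1]$. We record the mixture $\sum_jw_jf(\theta|\mu_j,\lambda_j)$ by the measures $w=\sum_jw_j\delta_{\mu_j}$ and $v=\sum_jw_j\lambda_j\delta_{\mu_j}$. More generally, let $\G$ be the set of pairs $G=(w,v)$, where $w$ is a probability measure on the circle and $v$ is a real measure with $|v|\le Lw$. The mixture density is
\[
f_G(\theta)=\int f(\theta|\mu,\lambda(\mu))\,dw(\mu),\qquad\lambda=dv/dw .
\]
We call $G$ \emph{finite} if $w$ has finite support. Let $U_M$ be the mixture with equal weights at the points $2\pi j/M$, $0\le j<M$, and no skewness. We use the bounded Lipschitz distance
\[
d(G,G')=\sup_\phi\Big\{\Big|\int\phi\,d(w-w')\Big|+\Big|\int\phi\,d(v-v')\Big|\Big\},
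\]
where $\phi$ runs over the real $1$-Lipschitz functions with $|\phi|\le1$. Define
\[
\omega(\epsilon|G_0)=\sup\{d(G,G_0): G\text{ finite},\ \|f_G-f_{G_0}\|_1\le\epsilon\}.
\]
We call $G_0$ \emph{stable} if $\omega(\epsilon|G_0)\to0$ as $\epsilon\to0$. The space $(\G,d)$ is compact, its finite members are dense, and $G\mapsto f_G$ is continuous. Hence $G_0$ is stable exactly when no other member of $\G$ has the same density.

\begin{theorem}\label{carleman}
Suppose that all $\alpha_p$ are positive and that $\alpha_p/\alpha_{p-1}$ is monotone for large $p$. Then every finite mixture is stable if and only if
\begin{equation}\label{car}
\sum_{p=1}^\infty\frac{\alpha_p^{1/p}}p=\infty .
\end{equation}
If the series converges, $U_M$ is unstable for every sufficiently large $M$.
\end{theorem}

\begin{remark}\label{rem1}\rm
The exponent $\nu$ in (iii) is immaterial for one component, but it matters here. If $\nu=0$ and the sign condition holds, the proof shows that every finite mixture is stable, without any monotonicity. For each $\nu>0$, the moments $\alpha_p=\rho^p/(p!)^\nu$, $0<\rho\le1/7$, define unimodal bases that satisfy (i)--(iii) and the sign condition, and have unstable finite mixtures.
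\end{remark}

The next theorem gives the exact worst order of $\omega$ when the moments decay geometrically.

\begin{theorem}\label{rate}
Suppose that all $\alpha_p$ are positive and that, for some $\rho\in(0,1)$ and $\rho_1\in\mathbb R$,
\begin{equation}\label{reg}
\alpha_p/\alpha_{p-1}=\rho+\rho_1/p+O(p^{-2}).
\end{equation}
Put
\[
s=\frac2\pi\arctan\frac{2\rho}{L(1-\rho^2)}\in(0,1),
\]
which equals $(4/\pi)\arctan\rho$ when $L=1$. The following bounds hold for all small $\epsilon$, with positive constants depending on $f_0$, $L$ and $G_0$.
\begin{itemize}
\item[(a)] For every finite $G_0$, \ $\omega(\epsilon|G_0)\le C\{\log(1/\epsilon)\}^{-s}$.
\item[(b)] For $G_0=U_M$ with $M$ sufficiently large, \ $\omega(\epsilon|G_0)\ge c\{\log(1/\epsilon)\}^{-s}$.
\item[(c)] For the wrapped Cauchy base, $\alpha_p=\rho^p$, this lower bound holds for every finite $G_0$ having a component with $|\lambda_j|<L$.
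\end{itemize}
The lower bounds use only mixtures with $O(\log(1/\epsilon))$ components.
\end{theorem}

Call a confidence set for $G$, based on $n$ independent observations, \emph{honest} if its coverage is at least $0.95$ at every finite $G$.

\begin{corollary}\label{conf}
Under a finite $G_0$, every honest confidence set has diameter at least $\frac12\omega(\frac1{5n}|G_0)$ with probability at least $0.8$. This bound stays away from zero if $G_0$ is unstable, and has order $(\log n)^{-s}$ in cases (b) and (c) of Theorem~\ref{rate}. Under the assumptions of that theorem, there are honest sets whose diameter is $O_P\{(\log n)^{-s}\}$ at every finite $G_0$.
\end{corollary}

\begin{remark}\rm
Without skewness ($L=0$), one has $\omega(\epsilon|G_0)=O(\epsilon^{1/2})$ at every finite $G_0$; see the proof of Proposition~\ref{cylprop}. Thus any positive range of skewness changes a polynomial order into a logarithmic one in cases (b) and (c). The lower bounds concern procedures valid over all orders. They do not exclude fast pointwise convergence of an estimator that selects the order, a distinction explained by Heinrich and Kahn (2018).
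\end{remark}

\subsection{Application to circular distributions}\label{circ}
A symmetric wrapped stable base has $\alpha_p=\exp(-\sigma p^\xi)$, where $\sigma>0$ and $0<\xi\le2$. By Theorem~\ref{carleman}, all its finite mixtures are stable in our sense exactly when $\xi\le1$. The wrapped Cauchy base is the boundary case, and the wrapped normal base has unstable finite mixtures.

The von Mises base $f_0(\theta)\propto e^{\kappa\cos\theta}$, $\kappa>0$, has $q_p=p/\kappa$ and satisfies (i)--(iii) (Miyata et al., 2019). Its finite mixtures are therefore identifiable by Proposition~\ref{finite}. Nevertheless, instability occurs already with one component.

\begin{proposition}\label{vm}
For the von Mises base,
\begin{equation}\label{vmid}
f(\theta|0,0)=\frac{\kappa/L}{e^{2\pi\kappa/L}-1}\int_0^{2\pi}f(\theta|\mu,L)\,e^{\kappa\mu/L}\,d\mu .
\end{equation}
Every finite $G_0$ having a component with $|\lambda_j|<L$ is unstable. More precisely, there are $c,C>0$ and mixtures $G_N$ with at most $2N+2$ components such that $d(G_N,G_0)\ge c$ and $\|f_{G_N}-f_{G_0}\|_1\le C^N/N!$ for all $N\ge1$.
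\end{proposition}
Hence a mixture with $O(\log n/\log\log n)$ components can stay at a fixed distance from $G_0$ and be asymptotically indistinguishable from it in $n$ observations.

Theorem~\ref{rate} applies to the bases
\begin{equation}\label{jp}
f_0(\theta)\propto(1+\rho^2-2\rho\cos\theta)^{-\xi},\qquad0<\rho<1,\quad\xi>0,
\end{equation}
from the family of Jones and Pewsey (2005); see Appendix~\ref{moments}. The exponent $s$ does not depend on $\xi$. For $\xi=1$, the wrapped Cauchy base, we can also say how far stability extends beyond finite mixtures.

\begin{proposition}\label{wc}
For the wrapped Cauchy base, let $G_0=(w_0,v_0)\in\G$ satisfy $|dv_0/dw_0|<L$ almost everywhere with respect to $w_0$. Then $G_0$ is stable if and only if $w_0$ is singular with respect to Lebesgue measure.
\end{proposition}

\subsection{Application to cylindrical distributions}\label{cyl}
When all parameters other than $(\mu,\lambda)$ are fixed, the densities of Abe and Ley (2017) and Imoto et al.\ (2019) have the form
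\begin{equation}\label{cyld}
\{1+\lambda\sin(\theta-\mu)\}\,h(x)\,F\big(k(x)\cos(\theta-\mu)\big),\qquad x>0,
\end{equation}
with $h>0$. In the first model, $F(y)=e^y$ and $k(x)=c_1x^{c_2}$. In the second, $F(y)=(1-y)^{-c_3}$ and $k(x)=\kappa c_1x^{c_2}/(1+c_1x^{c_2})$ with $0<\kappa<1$. The constants $c_j$ are positive. We define $f_G$ and $\omega$ as before, using the joint density.

\begin{proposition}\label{cylprop}
In either model (\ref{cyld}), $\omega(\epsilon|G_0)=O(\epsilon^{1/2})$ for every finite $G_0$.
\end{proposition}
In both models the angle alone is sine-skewed wrapped Cauchy, so Theorem~\ref{rate}(c) applies to it. Recording the linear variable thus improves a logarithmic order to a polynomial one, although the distribution of that variable does not depend on $G$.

\section{Concluding Remarks}\label{concl}
With a sign condition, the identifiability theorem of Miyata et al.\ (2019) extends to finite mixtures. Theorems~\ref{carleman} and~\ref{rate} show the limits of this extension when the order is unrestricted, and they separate the von Mises and wrapped Cauchy bases, which the one-component theorem treats alike.

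The lower bounds persist in larger models with unknown concentrations, whereas the upper bounds require a known common base. For a general base our lower bounds are proved at the mixtures $U_M$, and we have not classified the individual finite mixtures at which they hold. The exact order of $\omega$ when (\ref{car}) holds and $q_p\to\infty$ is also open.

\appendix
\section{Proofs}\label{proofs}
Let $m$ be the uniform probability measure on the circle, and let $|\mu|\in[0,\pi]$ be the distance from $\mu$ to $0$. For a measure $a$, write $\hat a(p)=\int e^{ip\mu}\,da(\mu)$. Auxiliary functions are identified with measures through $m$, and their norms and convolutions refer to $m$. By (\ref{mom}), the $p$th moment of $f_G$ is $\alpha_pT_p(G)$, where
\[
T_p(G)=\hat w(p)+iq_p\hat v(p).
\]
When $G$ is compared with $G_0=(w_0,v_0)$, we put
\[
a=w-w_0,\qquad b=v-v_0,\qquad \Delta_N=\max_{1\le p\le N}|T_p(G)-T_p(G_0)|.
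\]
The positive constants $c,C$ may change from line to line.

We use the following classical facts; see Katznelson (2004) and Duren (1970).
\begin{itemize}
\item \emph{Wiener's lemma.} For a real measure $a$, $N^{-1}\sum_{p=1}^N|\hat a(p)|^2\to\sum_\mu a(\{\mu\})^2$.
\item \emph{Fej\'er means.} If $0<s<1$ and $H$ is $s$-H\"older with constant $B$, then its $N$th Fej\'er mean is uniformly within $C_sBN^{-s}$ of $H$.
\item \emph{Hardy's inequality.} If $\varphi=\sum\varphi_pz^p$ is analytic in the unit disc, continuous on its closure and absolutely continuous on the circle, then $\sum_{p\ge1}|\varphi_p|\le\pi\int|\varphi'|\,dm$.
\item \emph{F. and M. Riesz theorem.} A complex measure whose coefficients vanish for all $p\ge1$ is absolutely continuous.
\end{itemize}

\begin{lemma}\label{inj}
Let $(q_p)$ be a real sequence that eventually has one sign and is bounded away from zero. If $a,b$ are real measures of finite support and $\hat a(p)+iq_p\hat b(p)\to0$, then $a=b=0$.
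\end{lemma}
{\sc Proof.} Multiplying by $\overline{\hat b(p)}$ gives $\Im\{\hat a(p)\overline{\hat b(p)}\}+q_p|\hat b(p)|^2\to0$. The first term is a finite linear combination of sequences $\sin(px)$, so its Ces\`aro means tend to zero. Hence those of $|\hat b(p)|^2$ do too, and Wiener's lemma gives $b=0$. Then $\hat a(p)\to0$, so $a=0$. \qed

{\sc Proof of Proposition \ref{finite}.} (a) Equality of two finite mixtures gives
\[
\sum_\psi\alpha_p(\psi)\{\hat a_\psi(p)+iq_p(\psi)\hat b_\psi(p)\}=0\qquad(p\ge1),
\]
where $a_\psi,b_\psi$ are the differences of the measures $w,v$ formed from the components with parameter $\psi$. Suppose that some pair $(a_\psi,b_\psi)$ is nonzero. Condition (iii) orders the finitely many such $\psi$ totally. So one of them, $\psi^*$, has $\alpha_p(\psi)/\alpha_p(\psi^*)=o(p^{-\nu})$ for all the others. Dividing by $\alpha_p(\psi^*)$ gives $\hat a_{\psi^*}(p)+iq_p(\psi^*)\hat b_{\psi^*}(p)\to0$, contrary to Lemma~\ref{inj}.

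(b) If $\alpha_1=\rho\le1/7$ and $|\alpha_p|\le\rho^p$, then $2\sum_{p\ge1}|\alpha_p|<1$ and $\sum_{p\ge2}p^2|\alpha_p|<\alpha_1$. As $|\sin p\theta|\le p|\sin\theta|$, the analytic function $(2\pi)^{-1}(1+2\sum\alpha_p\cos p\theta)$ is positive and decreases on $(0,\pi)$. This also covers the bases in Remark~\ref{rem1}.

In the present example $\alpha_{p+3}=-\rho^3\alpha_p$. So $q_p$ has period $3$, with
\[
q_1=-q_2=\frac{1+\rho^2}{2\rho},\qquad q_3=\frac{1-\rho^2}{2\rho}.
\]
Also $\alpha_p(\rho)/\alpha_p(\rho')=(\rho/\rho')^p$, and (i)--(iii) follow. Let $G$ be the equal mixture of the components $(0,-\ell)$ and $(2\pi/3,\ell)$. Since $\ell q_1=1/\sqrt3$,
\[
2T_1(G)=1-i/\sqrt3+e^{2\pi i/3}(1+i/\sqrt3)=0,\qquad T_2(G)=\overline{T_1(G)}=0 .
\]
By periodicity, $T_p(G)=0$ unless $3$ divides $p$. Thus $f_G$ is invariant under rotation by $2\pi/3$, which is the stated identity. \qed

Two operations will be used in the constructions.

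\emph{Lifting.} For $G=(w,v)\in\G$, let $G^{[M]}\in\G$ be the pair that is invariant under rotation by $2\pi/M$ and is carried to $G$ by $\mu\mapsto M\mu$. Its coefficients are $\hat w(k),\hat v(k)$ at $p=kM$, and zero at other $p$. Hence
\begin{equation}\label{lift}
\hat w(k)+iq_{kM}\hat v(k)=1\quad(1\le k\le N)
\end{equation}
implies $T_p(G^{[M]})=T_p(U_M)$ for $1\le p\le N$.

\emph{Splitting.} If $G_0$ has a component with $|\lambda_j|<L$, then $G_0=u(\delta_{\mu_j},0)+(1-u)G_1$, with $u=w_j(1-|\lambda_j|/L)>0$ and $G_1\in\G$. If $G$ has the same first $N$ moments as $U_1$, we may replace $(\delta_{\mu_j},0)$ by the rotation of $G$ through $\mu_j$. This leaves the first $N$ moments of $G_0$ unchanged.
\medskip

{\sc Proof of Theorem \ref{carleman}.} Put $r_p=\alpha_p/\alpha_{p-1}$. Since $\alpha_p\to0$, monotonicity gives $r_p<1$ for large $p$. For such $p$,
\[
0<q_p=\tfrac12(r_p^{-1}-r_{p+1})<\tfrac12r_p^{-1}.
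\]

Step 1. We show that (\ref{car}) is equivalent to $\sum r_p/p=\infty$. Carleman's inequality $\sum(x_1\cdots x_p)^{1/p}\le e\sum x_p$, with $x_p=r_p/p$, gives $\sum\alpha_p^{1/p}/p\le e\sum r_p/p$. Conversely, suppose that the series in (\ref{car}) converges. Then the common limit of $r_p$ and $\alpha_p^{1/p}$ is zero, so $r_p$ is nonincreasing and below $1$ from some $p_0$ on. Thus $\alpha_p\ge\alpha_{p_0}r_p^p$ for $p\ge p_0$, and $\sum r_p/p<\infty$.

Step 2. Assume (\ref{car}), let $G_0$ be finite, and let $f_G=f_{G_0}$. Then $\hat b(p)=i\hat a(p)/q_p$ for large $p$, so $\Im\{\hat b(p)\overline{\hat a(p)}\}=|\hat a(p)|^2/q_p$. The sums
\[
\sum_{p=1}^N\frac{\Im\{\hat b(p)\overline{\hat a(p)}\}}p=\iint\sum_{p=1}^N\frac{\sin p(x-y)}p\,db(x)\,da(y)
\]
are bounded, since the partial sums of $\sum\sin(px)/p$ are uniformly bounded. Therefore, for some $p_0$,
\begin{equation}\label{energy}
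\sum_{p\ge p_0}\frac{|\hat a(p)|^2}{p|q_p|}<\infty .
\end{equation}
Suppose that $a$ has an atom. Wiener's lemma gives $\sum_{2^k<p\le2^{k+1}}|\hat a(p)|^2/p\ge c$ for large $k$. Then (\ref{energy}) gives $\sum_k\min_{2^k<p\le2^{k+1}}r_p<\infty$. By monotonicity $\sum r_p/p<\infty$, a contradiction.

Thus $w$ has the same atoms as $w_0$, with the same masses. These masses sum to one, so $w=w_0$. Then $b$ has finite support and $\hat b(p)=0$ for large $p$, whence $b=0$. The derivation of (\ref{energy}) used only the sign condition, and for bounded $q_p$ it excludes atoms directly. This proves the claim for $\nu=0$ in Remark~\ref{rem1}.

Step 3. Suppose that the series in (\ref{car}) converges. By Step 1, $q_p$ is eventually nondecreasing, $q_p\to\infty$, and $\sum_{p\ge p_0}1/(pq_p)<\infty$. For large $M$ put
\[
K(x)=2\sum_{k\ge1}\frac{\sin kx}{q_{kM}} .
\]
By Abel summation, the series converges for $x\ne0$, and its partial sums are bounded by $C\sum_{k\le\pi/|x|}1/q_{kM}$. This bound is integrable, so $\hat K(k)=i/q_{kM}$ and
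\[
\|K\|_1\le C\sum_{k\ge1}\frac1{kq_{kM}}\le C\Big(\frac1{q_M}+\sum_{p>M}\frac1{pq_p}\Big).
\]
Hence $\|K\|_1\le L/4$ for all large $M$. The map
\[
W\longmapsto L^{-1}|K*W-K|+1-L^{-1}\|K*W-K\|_1
\]
then sends probability densities to probability densities, and has Lipschitz constant at most $1/2$ in $L^1(m)$. Let $W$ be its fixed point, and put $V=K*W-K$. Then $|V|\le LW$ and $\hat W(k)+iq_{kM}\hat V(k)=1$ for all $k\ge1$. The lift of $(W,V)$ is absolutely continuous and has the same mixture density as $U_M$. So $U_M$ is unstable. \qed

For finite $G_0$, let $S$ be the support of $w_0$. Let $\mu^*$ be a point of $S$ nearest to $\mu$, put $D(\mu)=|\mu-\mu^*|$, and let $G^*$ be the image of $G$ under $\mu\mapsto\mu^*$.

\begin{lemma}\label{red}
Let $G_0$ be finite and $G\in\G$.

(a) For any real sequence $(q_p)$ with $\liminf q_p>0$, there are $J$ and $C$, independent of $G$, such that
\[
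d(G,G_0)+d(G^*,G_0)\le C\Big(\int D\,dw+\Delta_J\Big).
\]

(b) If $\Delta_N=0$, there is $G'$ with at most $2N+2$ components such that
\[
d(G',G_0)\ge\frac1\pi\int D\,dw,\qquad\|f_{G'}-f_{G_0}\|_1\le4\sum_{p>N}|\alpha_p|(1+|q_p|).
\]
\end{lemma}
{\sc Proof.} (a) We have $d(G,G^*)\le2\int D\,dw$ and $|T_p(G)-T_p(G^*)|\le C_p\int D\,dw$. By Lemma~\ref{inj}, the maps $T_p$ separate the finite-dimensional space of pairs of real measures on $S$. Finitely many of them therefore do so, and all norms on this space are equivalent.

(b) The vector $(\int D\,dw,T_1(G),\dots,T_N(G))\in\mathbb R^{2N+1}$ is an average of the corresponding vectors of single components, which form a compact set. By Carath\'eodory's theorem, it is a convex combination of at most $2N+2$ of them. This defines $G'$. The first bound follows from the test function $D/\pi$, and the second from the Fourier series of $f_{G'}-f_{G_0}$. \qed

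To prove Theorem~\ref{rate}, put $q=(1-\rho^2)/(2\rho)$. By (\ref{reg}), $\alpha_p^{1/p}\to\rho$ and, for some real $q'$,
\begin{equation}\label{qexp}
q_p=q+q'/p+O(p^{-2}).
\end{equation}
The definition of $s$ says that $\arctan(Lq)=(1-s)\pi/2$. Hence
\[
\Omega:=\{z:\Re\{z(1+iq\lambda)\}\ge0\text{ for all }|\lambda|\le L\}
\]
is the closed sector $|\arg z|\le s\pi/2$. The upper bound uses a test function that vanishes on the support, as in super-resolution (Cand\`es and Fernandez-Granda, 2014; Morgenshtern and Cand\`es, 2016). The use of fractional powers to handle a sector is classical in the theory of conjugate functions; see Pichorides (1972).

\begin{lemma}\label{cert}
For $0<t\le1$ there are functions $\varphi_t(\mu)=\sum_{p\ge1}\varphi_{t,p}e^{ip\mu}$ with the following properties. The constants depend only on $q$ and $L$.
\begin{itemize}
\item[(a)] $\varphi_t(0)$ is real and independent of $t$, and for $|\lambda|\le L$,
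\[
\Re[\{\varphi_t(\mu)-\varphi_t(0)\}(1+iq\lambda)]\ge c\min(1,|\mu|/t).
\]
\item[(b)] $\varphi_t$ is $s$-H\"older with constant $Ct^{-s}$, and $\sum_p|\varphi_{t,p}|\le C$.
\item[(c)] As $t\to0$, $\sum_p|\varphi_{t,p}|/p\to0$, and $\varphi_t,\varphi_t'\to0$ uniformly outside each neighbourhood of $0$.
\end{itemize}
\end{lemma}
{\sc Proof.} Let $A(x)=x^s-\gamma x$ on the half-disc $\Re x\ge0$, $|x|\le2$, where $\gamma>0$. Write $\phi=\arg x$ and $\chi=\arctan(q\lambda)$. Then $|s\phi+\chi|\le\pi/2$ and $|x|^s\ge|x|/2$, so
\[
\Re\{A(x)e^{i\chi}\}\ge|x|\{\tfrac12\cos(s\phi+\chi)-\gamma\cos(\phi+\chi)\}.
\]
The first cosine vanishes only at $(\phi,\chi)=\pm(\pi/2,(1-s)\pi/2)$, where the second is negative. By compactness, we can fix $\gamma$ so small that the right side is at least $c|x|$.

The function $u_t(z)=(1-z)/\{1-(1-t)z\}$ maps the unit disc onto the disc with diameter $[0,2/(2-t)]$. It satisfies $u_t(0)=1$, $u_t(1)=0$ and $|u_t'|\le1/t$. Put
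\[
\varphi_t(\mu)=A(u_t(e^{i\mu}))-A(1).
\]
Part (a) follows from $|u_t(z)|\ge|1-z|/(|1-z|+t)$. The H\"older bound holds because $A$ is $s$-H\"older. The integral of $|A'|$ along the boundary of the image disc is bounded uniformly in $t$, so Hardy's inequality completes (b).

Away from $z=1$, both $u_t-1$ and $u_t'$ are $O(t)$, which gives the second assertion in (c). By bounded convergence each $\varphi_{t,p}$ tends to zero. Together with (b), this gives the first assertion. \qed

{\sc Proof of Theorem \ref{rate}(a).} We show that, for all $G\in\G$ and $N\ge J$,
\begin{equation}\label{upper}
d(G,G_0)\le C(N^{-s}+\Delta_N).
\end{equation}
Put $H(\mu)=\sum_{\mu_j\in S}\varphi_t(\mu-\mu_j)$ and
\[
I=\Re\int H\,d(a+iqb),\qquad X=\int\min(1,D/t)\,dw .
\]
Below, $o(1)$ refers to $t\to0$ and is uniform in $G$ and $N$. We have $\int D\,dw\le\pi X$. So Lemma~\ref{red}(a) shows that the two measures forming $G^*-G_0$ have total variation at most $C(X+\Delta_N)$.

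To bound $I$ from below, write $G-G_0=(G-G^*)+(G^*-G_0)$. By Lemma~\ref{cert}(a) and (c), the first part contributes
\[
\int\Re[\{H(\mu)-H(\mu^*)\}\{1+iq\lambda(\mu)\}]\,dw\ge cX-o(1)X .
\]
On $S$ we have $H=\varphi_t(0)+o(1)$. A real constant contributes nothing, because both location measures have mass one. Hence
\begin{equation}\label{Ilow}
I\ge cX-o(1)(X+\Delta_N).
\end{equation}

To bound $I$ from above, replace $H$ by its Fej\'er mean $\sum_{p=1}^NH_pe^{ip\mu}$, at a cost of $C(Nt)^{-s}$. The remaining integral is
\[
\sum_{p=1}^NH_p\{T_p(G)-T_p(G_0)\}-i\int E\,db,\qquad E(\mu)=\sum_{p=1}^NH_p(q_p-q)e^{ip\mu}.
\]
The first sum has modulus at most $C\Delta_N$. By (\ref{qexp}) and Lemma~\ref{cert}, $\|E'\|_\infty\le C$ and $\|E\|_\infty=o(1)$. Therefore $|E(\mu)-E(\mu^*)|\le o(1)\min(1,D(\mu)/t)$. The same decomposition of $G-G_0$ gives $|\int E\,db|\le o(1)(X+\Delta_N)$. With (\ref{Ilow}), we obtain
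\[
cX\le C(Nt)^{-s}+C\Delta_N+o(1)(X+\Delta_N).
\]
Fix a sufficiently small $t$. Then $X\le C(N^{-s}+\Delta_N)$, and Lemma~\ref{red}(a) gives (\ref{upper}).

If $\|f_G-f_{G_0}\|_1\le\epsilon$, then $\Delta_N\le\epsilon\max_{p\le N}\alpha_p^{-1}$. Take $N=\lfloor\log(1/\epsilon)/\{2\log(1/\rho)\}\rfloor$. Then $\Delta_N\le\epsilon^{1/3}$ for small $\epsilon$, and the result follows. \qed

The lower bound rests on the fact that a polynomial with values in $\Omega$ cannot come too close to the vertex. The product estimate in the proof follows an idea of Sz\'asz (1943).

\begin{lemma}\label{sector}
Let $P$ be a polynomial of degree at most $N$, $N\ge2$, that maps the unit circle into $\Omega$. Then
\[
\max_{0\le x\le1}|P(x)|\le CN^s\Re P(1),
\]
where $C$ depends only on $s$.
\end{lemma}
{\sc Proof.} We may assume that $P$ is not constant. By the minimum principle, it maps the open disc into the interior of $\Omega$. Thus $P^{1/s}$ has positive real part there, and the Schwarz--Pick lemma gives $|P'/P|\le2s/(1-|z|^2)$. Integration yields
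\begin{equation}\label{harn}
|P(y)|\ge\Big\{\frac{1-y}{2(1-x)}\Big\}^s|P(x)|\qquad(0\le x\le y<1).
\end{equation}
Put $r=1-1/N$, so that $|P'(r)/P(r)|\le2N$. The zeros $\zeta_k$ of $P$ satisfy $|\zeta_k|\ge1$. Hence
\[
\sum_k\frac{1-r^2}{|\zeta_k-r|^2}\le\Re\sum_k\frac{\zeta_k+r}{\zeta_k-r}=\deg P-2r\Re\frac{P'(r)}{P(r)}\le5N,
\]
and $\sum_k|\zeta_k-r|^{-2}\le5N^2$.

For $|z-r|\le2/N$, write $P(z)/P(r)=\prod_k(1+y_k)$ with $y_k=(z-r)/(r-\zeta_k)$. Then $|\sum y_k|\le4$ and $\sum|y_k|^2\le20$. Since $|1+y|\le\exp(\Re y+|y|^2/2)$,
\begin{equation}\label{loc}
|P(z)|\le e^{14}|P(r)|\qquad(|z-r|\le2/N).
\end{equation}
Cauchy's estimate gives $|P'|\le e^{14}N|P(r)|$ on $[r,1]$. Applying (\ref{harn}) with $x=r$ and $y=1-\eta/N$, $0<\eta<1$, we find
\[
|P(1)|\ge\{(\eta/2)^s-e^{14}\eta\}|P(r)| .
\]
As $s<1$, a small fixed $\eta$ gives $|P(1)|\ge c|P(r)|$. By (\ref{harn}) and (\ref{loc}), $|P|\le CN^s|P(r)|$ on $[0,1]$. Finally, $\Re P(1)\ge\cos(s\pi/2)|P(1)|$. \qed

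\begin{lemma}\label{match}
For each $N\ge2$ there is $(w,v)\in\G$ such that
\begin{align}
&\hat w(k)+iq\hat v(k)=1\qquad(1\le k\le N),\label{m1}\\
&dw-L^{-1}d|v|\ge cN^{-s}|\mu|^{-s}\,dm,\label{m2}\\
&\int\min(1,|\mu|/t)\,dw\le C(Nt)^{-s}\qquad(0<t\le1).\label{m3}
\end{align}
The constants depend only on $q$ and $L$.
\end{lemma}
{\sc Proof.} Define a probability density with respect to $m$ by mixing Poisson kernels:
\[
g(\mu)=(1-s)\int_0^1\frac{1-x^2}{|1-xe^{i\mu}|^2}(1-x)^{-s}\,dx .
\]
The range $|\mu|/8\le1-x\le|\mu|/4$ shows that $g(\mu)\ge c|\mu|^{-s}$. For a polynomial $P$, the integral $\int P(e^{i\mu})g\,dm$ is an average of $P$ over $[0,1]$. By Lemma~\ref{sector}, there is $c_0>0$ such that
\begin{equation}\label{dual}
\Re P(1)-c_0N^{-s}\Re\int P(e^{i\mu})g\,dm\ge0
\end{equation}
whenever $P$ has degree at most $N$ and maps the circle into $\Omega$.

Let $\mathcal C\subset\mathbb R\times\mathbb C^N$ be the convex cone generated by the vectors
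\[
\big(1,(1+iq\lambda)e^{i\mu},\dots,(1+iq\lambda)e^{iN\mu}\big),\qquad|\lambda|\le L .
\]
It is closed, since the generators form a compact set with first coordinate $1$. Every real linear functional has the form $y\mapsto\Re\sum_{k=0}^NP_ky_k$ with $P_0$ real. Its value at a generator is $\Re\{(1+iq\lambda)P(e^{i\mu})\}$, where $P(z)=\sum P_kz^k$. So it is nonnegative on $\mathcal C$ exactly when $P$ maps the circle into $\Omega$.

By (\ref{dual}) and the separation theorem, the vector $(1-c_0N^{-s}\hat g(k))_{k=0}^N$ lies in $\mathcal C$. Its representation by generators gives measures $(w_1,v)$ with $|v|\le Lw_1$. Then $w=w_1+c_0N^{-s}g$ has mass one, and (\ref{m1}) and (\ref{m2}) hold.

By (\ref{m1}), integrating the $N$th Fej\'er mean of $\varphi_t$ against $w+iqv$ gives its value at $0$. Lemma~\ref{cert}(b) therefore gives
\[
\Re\int\{\varphi_t-\varphi_t(0)\}\,d(w+iqv)\le C(Nt)^{-s},
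\]
and Lemma~\ref{cert}(a) gives (\ref{m3}). \qed

{\sc Proof of Theorem \ref{rate}(b) and (c).} Take $(w,v)$ from Lemma~\ref{match}. We correct $w$ so that (\ref{lift}) holds. The constants in Steps 1 and 2 do not depend on $N$ or $M$.

Step 1. By (\ref{m3}) with $t=1/k$,
\[
|\hat w(k)-1|+|\hat v(k)-\hat v(0)|\le C(k/N)^s\qquad(k\ge1).
\]
With (\ref{m1}) for $k=1$, this gives $|\hat v(0)|\le CN^{-s}$. Hence $|\hat v(k)|\le C(k/N)^s$ for all $k\ge1$.

Let $Z(x)=x-\pi$ on $[0,2\pi)$, extended periodically, so that $\hat Z(0)=0$ and $\hat Z(k)=-i/k$. We have $|Z(x-\mu)-Z(x)|\le2\pi\min(1,|\mu|/|x|)$. Using (\ref{m3}) with $t=|x|/\pi$, we obtain
\[
|(Z*v)(x)|\le\pi|\hat v(0)|+C(N|x|)^{-s}\le C(N|x|)^{-s}.
\]

Step 2. By (\ref{qexp}), $q_{kM}-q=q'/(kM)+e_k$ with $|e_k|\le C(kM)^{-2}$. Define
\[
R(x)=\frac{q'}M(Z*v)(x)+2\Re\sum_{k\ge1}\{-ie_k\hat v(k)\}e^{-ikx}.
\]
This real function has mean zero, and $\hat R(k)=-i(q_{kM}-q)\hat v(k)$ for $k\ge1$. So $(w+R,v)$ satisfies (\ref{lift}). Since $\sum k^{s-2}<\infty$, Step 1 gives
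\[
|R(x)|\le CM^{-1}N^{-s}|x|^{-s}.
\]
Compare this with (\ref{m2}). For all $M$ above a bound independent of $N$, the pair $(w+R,v)$ belongs to $\G$ and $w+R\ge cN^{-s}m$.

Step 3. Fix such an $M$, and lift this pair. With $G_0=U_M$, the result has $\Delta_N=0$, and its location measure is at least $cN^{-s}m$. For the wrapped Cauchy base we have $q_p\equiv q$, so we may take $R=0$ and $M=1$. Splitting then gives a mixture with the same two properties for every $G_0$ in (c).

In both cases Lemma~\ref{red}(b) gives $G'$, with at most $2N+2$ components, such that
\[
d(G',G_0)\ge cN^{-s},\qquad\|f_{G'}-f_{G_0}\|_1\le C\rho^{N/2}.
\]
Choosing $N$ to be a sufficiently large multiple of $\log(1/\epsilon)$ completes the proof. \qed

{\sc Proof of Corollary \ref{conf}.} Choose a finite $G$ with $\|f_G-f_{G_0}\|_1\le1/(5n)$ and $d(G,G_0)\ge\frac12\omega(\frac1{5n}|G_0)$. The two laws of the sample differ by at most $0.1$ in total variation. Under $G_0$, an honest set therefore contains both $G$ and $G_0$ with probability at least $0.8$.

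For the upper bound, let $\bar m_p$ be the empirical trigonometric moments, and put $N=1+\lfloor\log n/\{4\log(1/\rho)\}\rfloor$. Consider the set
\[
\{G:|\alpha_pT_p(G)-\bar m_p|\le(20N/n)^{1/2}\text{ for }1\le p\le N\}.
\]
It is honest by Chebyshev's inequality. Under $G_0$, the supremum of $\Delta_N$ over this set is $O_P(n^{-1/5})$. Now apply (\ref{upper}). \qed

{\sc Proof of Proposition \ref{vm}.} Integrating
\[
\frac{\partial}{\partial\mu}e^{\kappa\mu/L+\kappa\cos(\theta-\mu)}=\frac\kappa L\{1+L\sin(\theta-\mu)\}e^{\kappa\mu/L+\kappa\cos(\theta-\mu)}
\]
over $[0,2\pi]$ gives (\ref{vmid}). By splitting, there is $G\in\G$ with $f_G=f_{G_0}$ and $\int D\,dw>0$. The power series of the Bessel function gives $\alpha_p=I_p(\kappa)/I_0(\kappa)\le(\kappa/2)^p/p!$. The remaining claims follow from Lemma~\ref{red}(b). \qed

{\sc Proof of Proposition \ref{wc}.} Here $q_p\equiv q$. If $f_G=f_{G_0}$, the coefficients of $a+iqb$ vanish for $p\ge1$. By the F. and M. Riesz theorem, $a$ and $b$ are absolutely continuous. If $w_0$ is singular, it is then the singular part of $w$, and equality of masses gives $w=w_0$. Since $|b|\le2Lw_0$, also $b=0$.

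Suppose that $w_0$ is not singular. There is a set $B$ with $0<m(B)<1$ on which the density of the absolutely continuous part of $Lw_0-|v_0|$ is bounded away from zero. For small $\eta>0$, let $Q$ be the outer function with boundary modulus $\eta$ off $B$ and $\eta^{1-1/m(B)}$ on $B$. It is bounded and analytic in the disc, and $Q(0)=1$ because $\int\log|Q|\,dm=0$.

Define real bounded functions $a,b$ by $a+iqb=1-Q$. Then $\hat a(0)=0$, and $\hat a(p)+iq\hat b(p)=0$ for $p\ge1$. Off $B$ we have $La-|b|\ge L(1-\eta)-\eta/q>0$. So, for small $t>0$, the pair $G_0+t(a,b)$ is a different member of $\G$ with the same density. \qed

{\sc Proof of Proposition \ref{cylprop}.} Put $B_p(x)=\int\cos(p\theta)F(k(x)\cos\theta)\,d\theta$. The Taylor coefficients of $F$ are positive. Hence $B_p(x)>0$, and $B_p(x)$ has exact order $k(x)^p$ as $x\to0$. For $p\ge1$, the continuous function $q_p(x)=\{B_{p-1}(x)-B_{p+1}(x)\}/\{2B_p(x)\}$ thus tends to infinity as $x\to0$, and is not constant.

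If $\|f_G-f_{G_0}\|_1\le\epsilon$, then
\[
\int_0^\infty h(x)B_p(x)\,|\hat a(p)+iq_p(x)\hat b(p)|\,dx\le\epsilon .
\]
The left side is a norm of $(\hat a(p),\hat b(p))\in\mathbb C^2$, so
\begin{equation}\label{sep}
|\hat a(p)|+|\hat b(p)|\le C_p\epsilon\qquad(p\ge1).
\end{equation}
The trigonometric polynomial $\prod_{\mu_j\in S}\{1-\cos(\mu-\mu_j)\}$ vanishes on $S$ and is at least $cD(\mu)^2$. As $\hat a(0)=0$, integrating it against $a$ gives $\int D^2\,dw\le C\epsilon$. Hence $\int D\,dw\le C\epsilon^{1/2}$. Lemma~\ref{red}(a), applied with the constant sequence $1$, completes the proof. On the circle with $L=0$, (\ref{sep}) is immediate from $b=0$ and $\alpha_p\ne0$, so the same bound holds there. \qed

\section{Derivation of the moment formulas}\label{moments}
By the symmetry of $f_0$,
\[
\int e^{ip\theta}\sin\theta\,f_0(\theta)\,d\theta=i\int\sin(p\theta)\sin\theta\,f_0(\theta)\,d\theta=\frac i2(\alpha_{p-1}-\alpha_{p+1}).
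\]
Rotation by $\mu$ gives (\ref{mom}), which is the complex form of the formulas of Abe and Pewsey (2011).

For the base (\ref{jp}), multiply the binomial series of $(1-\rho e^{i\theta})^{-\xi}$ and $(1-\rho e^{-i\theta})^{-\xi}$. Up to factors independent of $p$, this and Pfaff's transformation give
\[
\alpha_p\propto\rho^p\frac{(\xi)_p}{p!}\,{}_2F_1(\xi,\xi+p;p+1;\rho^2)
\propto\rho^p\frac{(\xi)_p}{p!}\,{}_2F_1(\xi,1-\xi;p+1;y),
\]
where $y=-\rho^2/(1-\rho^2)$ and $(\xi)_p$ is the rising factorial. The first expression is positive. For fixed $y<0$, the last hypergeometric factor equals $1+\xi(1-\xi)y/(p+1)+O(p^{-2})$ (Olver et al., 2010, Section 15.12(ii)). The ratio of its consecutive values is therefore $1+O(p^{-2})$, and
\[
\frac{\alpha_p}{\alpha_{p-1}}=\rho+\frac{\rho(\xi-1)}p+O(p^{-2}).
\]
This is condition (\ref{reg}).

\end{document}
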